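# TWO KINDS OF LAYER SUFFICE FOR IN-CONTEXT LEARNING MODELS TO EXPRESS TYPICAL META-LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Wu, Wang and Yao that in-context learning (ICL) with a transformer can express gradient-based, metric-based and amortization-based meta-learners. The original argument treats each family separately and imports the gradient-based case from other papers. We treat all families at once, in the original single-head architecture and at the original width. The denominator of $L_1$-normalized attention is already a neuron summed over the labeled examples. The examples therefore never need updating, and the query token can do the whole computation with two kinds of layer. The only outside result needed for the main theorem is the Stone–Weierstrass theorem.

## 1 INTRODUCTION

A transformer performs in-context learning when it predicts the label of a query from labeled examples in its prompt, with its weights held fixed. Meta-learners solve the same problem by a prescribed rule, such as a gradient step, a comparison of distances, or the decoding of a task summary. Wu et al. (2025) state that a transformer can reproduce each of these rules to arbitrary accuracy.

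Their proof has four parts. Three are separate constructions, two of which rest on a rank argument for label-aware attention. The fourth refers to the gradient-descent simulations of Bai et al. (2023) and Wang et al. (2024). General universality theorems offer no direct shortcut. They apply a feed-forward network to each token, whereas in this model the feed-forward network sees only the attention output. We ask:

*Does the transformer need to process the examples at all?*

It does not. Each of these meta-learners depends on the examples through their number and through averages, and the query can read both from the attention normalization. Appendix A discusses earlier work and the ideas we borrow. Our contributions are:

- One self-contained proof of all four expressiveness theorems, from two short lemmas. Every layer has a rank-one score matrix, the identity as value matrix, and two ReLU units.
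- As a by-product, approximation in probability of every measurable learner that ignores the order of its examples.

## 2 PRELIMINARIES: THE MODEL AND THE LEARNERS

We use the setting of Wu et al. (2025, Appendix D.1). There are $C\ge2$ classes and an orthonormal basis $u_1,\dots,u_{2C}$ of $\mathbb R^{2C}$. The labels are $u_1,\dots,u_C$, predictions are class scores in $Y=\operatorname{span}(u_1,\dots,u_C)$, and $q=u_{C+1}$ marks the query. A *prompt* consists of a query $x\in\mathbb R^d$ and examples $\mathcal D=((x_i,y_i))_{i=1}^n$ with $n\ge1$. A *learner* maps prompts to $Y$.

### 2.1 In-Context Learning with Transformer

The input $Z_0$ has columns $z_i=(x_i,y_i)$ for $i\le n$ and $z_{n+1}=(x,q)$, all in $\mathbb R^{d+2C}$. The layers are

$$Z_{l+1}=Z_l+\sigma_l\big(P_lZ_l\,\mathsf{norm}(Z_l^\top Q_lZ_l)\big).\tag{1}$$

Here $\mathsf{norm}$ divides each nonzero column by its $L_1$ norm and leaves zero columns alone. The feed-forward network $\sigma_l$ acts on each column. The prediction is $g_M(x,\mathcal D;\theta_M)=W_r[Z_M]_{:,n+1}$, where $W_r$ is linear and $\theta_M$ collects all weights.

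### 2.2 Typical Meta-Learning

**Gradient-Based.** For a predictor $h$ and a loss $\ell$,

$$g_{\rm gd}=h\Big(x;\ \theta-\sum_{i=1}^n\nabla_\theta\ell(h(x_i;\theta),y_i)\Big).$$

**Metric-Based.** For a comparison function $d_\theta$,

$$g_{\rm sim}=\frac1n\sum_{i=1}^nd_\theta(x_i,x)\,y_i,\qquad g_{\rm prt}=\sum_{c=1}^Cd_\theta(\pi_c,x)\,u_c.$$

Wu et al. use two definitions of the prototype $\pi_c$: the scaled sum $\frac1C\sum_{y_i=u_c}x_i$ in their equation (5), and the class mean in their equation (18). We cover both.

**Amortization-Based.** For a decoder $f_\theta$,

$$g_{\rm am}=f_\theta\Big(x,\ \frac1n\sum_{i=1}^nz_i\Big).$$

## 3 EXPRESSIVENESS OF ICL WITH FROZEN EXAMPLES

Wu et al. write $g_M=g$ for approximation with arbitrarily small error (their Appendix D.1.6). Accordingly, call $g$ *expressible on* a set $\mathcal X$ of prompts if, for every $\varepsilon>0$, there are $M<\infty$ and $\theta_M$ with

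$$\sup_{\mathcal X}\|g_M-g\|\le\varepsilon.$$

Let $K\subset\mathbb R^d$ be any compact set. Write $\mathcal X_K$ for the prompts **of all lengths** with inputs in $K$, and $\mathcal X_{K,N}$ for those with $n\le N$. In the next four theorems, $h$ is jointly continuous, the loss gradient is continuous in the example, and $d_\theta,f_\theta$ are continuous. They are otherwise arbitrary.

**Theorem 3.1.** For all $\theta$ and $N$, $g_{\rm gd}$ is expressible on $\mathcal X_{K,N}$.

**Theorem 3.2.** For all $\theta$, $g_{\rm sim}$ is expressible on $\mathcal X_K$.

**Theorem 3.3.** For all $\theta$ and $N$, $g_{\rm prt}$ with scaled sums is expressible on $\mathcal X_{K,N}$. With class means, it is expressible on the set of all prompts in $\mathcal X_K$ that contain every class.

**Theorem 3.4.** For all $\theta$, $g_{\rm am}$ is expressible on $\mathcal X_K$.

The bound $N$ is necessary where it appears (Section 4). For discontinuous learners or unbounded inputs, the same lemmas give the following.

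**Corollary 3.5.** Let $g$ be any Borel learner that is invariant under reordering the examples. For every probability distribution on prompts and every $\varepsilon>0$, some transformer (1) satisfies $\Pr(\|g_M-g\|>\varepsilon)\le\varepsilon$.

**Proof Sketch.** With $Q=aq^\top$, the examples receive nothing and the query receives

$$T_a=\frac{\sum_{i=1}^{n+1}(a^\top z_i)\,z_i}{\sum_{i=1}^{n+1}|a^\top z_i|}.\tag{2}$$

We call linear functions of $T_a$ probes, and use two tools.

1. *The query can evaluate a one-hidden-layer network of probes.* One kind of layer adds a probe to a spare coordinate. The other adds the absolute value of that coordinate to the output and clears it. Everything is stored at a tiny scale, so later probes are barely disturbed.
2. *Probes recover every average over the examples.* The denominator of (2) sums the neuron $|a^\top z|$ over the prompt, and such neurons span a dense space of functions.

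Appendix B contains the complete proof.

## 4 CONCLUSION, LIMITATIONS AND DISCUSSION

All four meta-learners are expressible for one reason: they are built from the query and from averages over the examples. No step of backpropagation has to be simulated, and the width does not depend on the number of parameters of $h$.

The length bound cannot be removed for unnormalized sums. Each attention output has norm at most $\|P_l\|$ times the largest column norm, so a fixed transformer is bounded on $\mathcal X_K$. However, $h(x;\theta)=\theta$ with loss $\frac12\|h-y\|^2$ and $\theta=0$ gives $g_{\rm gd}=\sum_iy_i$, which is unbounded. Distances to scaled sums can be unbounded in the same way.

Like the original proof, ours concerns $L_1$-normalized attention and says nothing about training. We give no approximation rate, and the depth in Appendix B grows with the accuracy. The theorems require only finite depth. Appendix C, which their proof does not use, shows how to fix the depth in advance as well.

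## REFERENCES

S. Alberti, N. Dern, L. Thesing, and G. Kutyniok. Sumformer: Universal approximation for efficient transformers. arXiv:2307.02301, 2023.

Y. Bai, F. Chen, H. Wang, C. Xiong, and S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.

T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025. arXiv:2408.01367.

T. Furuya, M. V. de Hoop, and G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114:953–956, 1957.

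G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 4:377–399, 1998.

Z. Wang, B. Jiang, and S. Li. In-context learning on function classes unveiled for transformers. *ICML*, 2024.

S. Wu, Y. Wang, and Q. Yao. Why in-context learning models are good few-shot learners? *ICLR*, 2025. Our numbering follows the submission version, *Advantages, risks and insights from comparing in-context learning models with typical meta-learners*.

C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

## A RELATED WORKS

The theorem, the architecture and the use of labels to steer attention are due to Wu et al. (2025). Their explicit metric-based constructions treat the inner product, up to a prompt-dependent factor, and the Euclidean distance. Their amortization-based construction relies on a factorization $f_\theta(x,\bar z)=h_2(x+h_1(\bar z))$. The gradient simulations they cite (Bai et al., 2023; Wang et al., 2024) use several heads and wider tokens. We need neither these ingredients nor the rank argument.

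Yun et al. (2020) and Alberti et al. (2023) prove universality at fixed length, by quantization or by multisymmetric polynomials. Both first apply a network to each token. Describing a set through pooled features is the idea behind Deep Sets (Zaheer et al., 2017).

Closest to our argument are Furuya et al. (2025; 2026). We borrow from them the word "probe" and the plan of approximating by an algebra of attention outputs evaluated one at a time. They use softmax attention, token-wise networks and a larger width. Their fixed-width proof passes through a compact space of measures, the injectivity of a Laplace-type transform, and networks that approximate products. Here an explicit formula recovers the averages, and the layers need only addition and absolute value.

Evaluating a shallow network one neuron at a time is the register construction described by Hanin & Sellke (2017) and Kidger & Lyons (2020). The latter also use the device of scaling down and back up. That averages of $|w^\top z+b|$ determine a distribution is known from the theory of lift zonoids (Koshevoy & Mosler, 1998). What we add is that the $L_1$ normalization exposes these averages to the query, so the whole computation fits in the query token of model (1).

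## B PROOF OF THE EXPRESSIVENESS THEOREMS

### B.1 Settings

Pad the $u_j$ with zeros so that they lie in $\mathbb R^{d+2C}$, and put

$$t=u_{C+2},\qquad e=u_1+\dots+u_{C+1}.$$

Every column of $Z_0$ satisfies $t^\top z_i=0$ and $e^\top z_i=1$.

Fix $\mathcal X\subseteq\mathcal X_K$. A *key* is a vector $a$ for which the denominator of (2) is at least $1$ on all of $\mathcal X$. A *probe* is a function $p^\top T_a$ on $\mathcal X$, where $a$ is a key and $p$ is any vector. Probes are bounded, since $\|T_a\|\le\max_i\|z_i\|$. The vectors $q$ and $e$ are keys, with

$$T_q=z_{n+1},\qquad T_e=s\sum_{i=1}^{n+1}z_i,\qquad\text{where } s=\frac1{n+1}.$$

Hence the constants, the coordinates of $x$, and $s=q^\top T_e$ are probes.

Let $\mathcal A$ be the algebra of uniform limits on $\mathcal X$ of polynomials in probes. A vector-valued function belongs to $\mathcal A$ if its coordinates do.

The Stone–Weierstrass theorem says that an algebra of continuous real functions on a compact space is uniformly dense if it contains the constants and separates points. It has two standard consequences.

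**(W1)** If $F\in\mathcal A$ takes values in a compact set on which $\rho$ is continuous, then $\rho(F)\in\mathcal A$. Indeed, $\rho$ is a uniform limit of polynomials there.

**(W2)** On a compact subset of $\mathbb R^m$, the functions $|w^\top\xi+b|$ span a dense subspace of the continuous functions. Indeed, the functions $\exp(w^\top\xi)$ span a dense algebra. On an interval, $\exp$ is a uniform limit of piecewise linear functions, and these are linear combinations of translates of $|\cdot|$.

### B.2 ICL Can Evaluate Networks of Probes

**Lemma B.1.** Every learner in $\mathcal A$ is expressible on $\mathcal X$.

*Proof.* Apply (W2) to a polynomial in finitely many probes, on a cube containing their range. This shows that it suffices to express finite sums

$$G=\sum_k\Big|\sum_jf_{kj}\Big|\,v_k,\qquad f_{kj}\text{ probes},\quad v_k\in Y.$$

Take $P=I$, $Q=aq^\top$, and a network $\sigma$ with $\sigma(0)=0$ and values orthogonal to $q$. Such layers preserve the $q$-coordinates of the columns, which are $0$ for examples and $1$ for the query. The $(i,j)$ score is $(a^\top z_i)(q^\top z_j)$. So the layer fixes the examples and adds $\sigma(\widetilde T_a)$ to the query, where $\widetilde T_a$ is (2) evaluated on the current columns.

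For small $\delta>0$, we use two such layers.

| Layer | Key | Network $\sigma(z)$ |
|---|---|---|
| $\mathrm{Read}(f)$, for a probe $f=p^\top T_a$ | $a$ | $\delta\,(p^\top z)\,t$ |
| $\mathrm{Fire}(v)$, for $v\in Y$ | $q$ | $\lvert t^\top z\rvert\,v-(t^\top z)\,t$ |

Each network has two ReLU units, because $\xi=\xi_+-(-\xi)_+$ and $|\xi|=\xi_++(-\xi)_+$. For each $k$ in turn, apply $\mathrm{Read}(f_{kj})$ for every $j$, followed by $\mathrm{Fire}(v_k)$.

We claim that after each layer the query column is

$$z_{n+1}+\delta(\alpha t+\beta)+O(\delta^2),\tag{3}$$

uniformly on $\mathcal X$, where $(\alpha,\beta)\in\mathbb R\times Y$ starts at $(0,0)$ and evolves by

$$\mathrm{Read}(f):\ (\alpha,\beta)\mapsto(\alpha+f,\ \beta),\qquad \mathrm{Fire}(v):\ (\alpha,\beta)\mapsto(0,\ \beta+|\alpha|v).$$

Note that $\alpha$ and $\beta$ are bounded on $\mathcal X$ and independent of $\delta$. Suppose (3) holds before a layer.

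For Read, only the last column has moved, and by $O(\delta)$. The numerator and denominator of (2) therefore change by $O(\delta)$, whatever $n$ is. The denominator was at least $1$ and the quotient was bounded, so $\widetilde T_a=T_a+O(\delta)$. The layer thus adds $\delta ft+O(\delta^2)$.

For Fire, $\widetilde T_q$ is the current query column, whose $t$-coordinate is $\delta\alpha+O(\delta^2)$. The layer thus adds $\delta|\alpha|v-\delta\alpha t+O(\delta^2)$. This proves the claim.

At the end, $\beta=G$. Let $W_r$ be $\delta^{-1}$ times the orthogonal projection onto $Y$. Since $z_{n+1}$ and $t$ are orthogonal to $Y$, the output is $G+O(\delta)$. Take $\delta$ small. ∎

The choice of ReLU is inessential. With any other universal activation, approximate the coefficients of $t$ and $v$ to within $\delta^2$ by networks vanishing at $0$. This preserves (3).

### B.3 Probes Can Recover Every Average

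**Lemma B.2.** For every continuous $\phi$ on $K\times\{u_1,\dots,u_C\}$, the average $\bar\phi=\frac1n\sum_{i=1}^n\phi(z_i)$ lies in $\mathcal A$.

*Proof.* By (W2), we may assume $\phi(z)=|w^\top z+b|$. Put $a=w+be+\lambda q$, with $\lambda$ so large that $a^\top z_{n+1}\ge1$ for all $x\in K$. Then $a$ is a key, and $|a^\top z_i|=\phi(z_i)$ for $i\le n$. Setting $E=s\sum_{i=1}^{n+1}|a^\top z_i|$, we have

$$\bar\phi=\frac{E-s\,a^\top T_q}{1-s}.$$

Since $s\le\frac12$, by (W1) it suffices to show that $E\in\mathcal A$.

The probes $m=a^\top T_e$ and $r=e^\top T_a$ satisfy $m=rE$. To avoid dividing by a small $r$, take a second key $a'=a+\eta e$ with $\eta>0$, and define $E',m',r'$ from it in the same way. Then $m'=m+\eta$ and $|E'-E|\le\eta$. The quotient

$$H=\frac{|m|+|m'|}{|r|+|r'|}=\frac{|r|E+|r'|E'}{|r|+|r'|}$$

has denominator bounded away from zero, because

$$\eta\le|m|+|m'|\le(|r|+|r'|)\big(\eta+\sup\nolimits_{\mathcal X}E\big).$$

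So $H\in\mathcal A$ by (W1). As a weighted mean of $E$ and $E'$, it is within $\eta$ of $E$. Letting $\eta\to0$ gives $E\in\mathcal A$. ∎

### B.4 ICL Can Perform All Four Meta-Learners

*Proof of Theorems 3.1–3.4.* By Lemma B.1, it suffices to place each learner in $\mathcal A$. This algebra contains $x$, $s$ and all averages $\bar\phi$. When $n\le N$, it also contains $n=1/s-1$ by (W1), and hence all sums $n\bar\phi$.

- **Gradient-based.** The summed gradient is such a sum. Apply (W1) to $h$.
- **Pair-wise metric-based.** Replacing $d_\theta$ by a polynomial within $\varepsilon$ of it on $K\times K$ changes $g_{\rm sim}$ by at most $\varepsilon$. The result is a polynomial in $x$ and averages.
- **Class-prototype metric-based.** The scaled sum is $\frac1C\sum_{i\le n}(u_c^\top y_i)x_i$, again such a sum. If every class occurs, then $u_c$ is a key and the class mean consists of the first $d$ coordinates of $T_{u_c}$. In both cases apply (W1) to $d_\theta$.
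- **Amortization-based.** Apply (W1) to $f_\theta$. ∎

*Proof of Corollary 3.5.* Prompts form a countable disjoint union of Euclidean spaces. By Lusin's theorem, there is a compact set $\mathcal X$ of probability at least $1-\varepsilon$ to which $g$ restricts continuously. The functions $x$, $s$ and $\bar\phi$ are continuous and determine a prompt up to the order of its examples. Stone–Weierstrass, applied to $\mathcal X$ modulo reordering, gives $g\in\mathcal A$. Apply Lemma B.1. ∎

## C THE DEPTH CAN BE FIXED BEFORE THE ACCURACY

This supplement trades depth for larger feed-forward networks. It uses the theorem of Kolmogorov (1957): every continuous real function on a cube in $\mathbb R^m$ equals $\sum_{k=0}^{2m}\Phi_k\big(\sum_{j=1}^m\psi_{kj}(\xi_j)\big)$ for some continuous univariate functions $\Phi_k,\psi_{kj}$.

**Proposition C.1.** In Theorems 3.1, 3.3 and 3.4, and in Theorem 3.2 restricted to $n\le N$, the depth $M$ can be chosen independently of $\varepsilon$.

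*Proof.* **Finitely many features suffice.** We first write the learner exactly as $\rho(F_1,\dots,F_m)$, with $\rho$ continuous on a cube. For class means and for $g_{\rm am}$, take as features the coordinates of $T_q$ together with those of the $T_{u_c}$ or of $T_{e-q}$, respectively.

In the other cases the domain is the compact set $\mathcal X_{K,N}$. Finitely many powers $(b^\top z)^\nu$ span the polynomials of degree at most $2N$, which interpolate arbitrary values at any $2N$ points. The averages of these powers, together with $x$ and $s$, therefore determine the prompt up to order. By compactness the learner is a continuous function of these features, and Tietze's theorem extends that function to a cube.

**Combining the features.** Apply Kolmogorov's theorem to the $c$-th coordinate of $\rho$, for each $c$. Approximate all univariate functions by piecewise linear ones, which are ReLU networks. Shift them to vanish at $0$. This leaves a constant vector, which one Read and one Fire supply. Now give Read and Fire the networks

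$$\delta\,\psi_{kj}(p^\top z)\,t\qquad\text{and}\qquad\delta\,\Phi_k(t^\top z/\delta)\,u_c-(t^\top z)\,t.$$

Since $\psi_{kj}$ and $\Phi_k$ are Lipschitz, (3) still holds. Read now adds $\psi_{kj}(f)$ to $\alpha$, while Fire adds $\Phi_k(\alpha)u_c$ to $\beta$ and clears $\alpha$.

**Reading an average.** It remains to add $\psi_{kj}(F_j)$ to $\alpha$ when $F_j$ is the average of $(b^\top z)^\nu$ and $n\le N$. We may assume $b\perp t$. With $P=I$, $Q=ee^\top+\gamma qb^\top$ and small fixed $\gamma>0$, the attention output for column $i$ of $Z_0$ has $q$-coordinate

$$\kappa_i=\frac{1+\gamma b^\top z_i}{n+1+\gamma b^\top z_i}.$$

This is strictly increasing in $b^\top z_i$, and its ranges for different $n\le N$ lie in disjoint compact intervals. So some piecewise linear $\tau$ makes $\tau(\kappa_i)$ uniformly as close to $(b^\top z_i)^\nu$ as we wish. The query's displacement in (3) changes $\kappa_i$ only by $O(\delta)$. Use three layers, each with $P=I$:

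1. With this $Q$ and $\sigma(z)=\delta\tau(q^\top z)t$, write these values, scaled by $\delta$, into the $t$-coordinates.
2. With $Q=(e-q)q^\top$ and $\sigma(z)=\delta\psi_{kj}(t^\top z/\delta)t$, add $\delta\psi_{kj}\big(\frac1n\sum_{i\le n}\tau(\kappa_i)\big)t+O(\delta^2)$ to the query.
3. Repeat the first layer with $-\tau$. This cancels it exactly, because only $t$-coordinates have changed and these do not affect $\kappa_i$.

The examples are restored, and $\alpha$ has received the required term to any prescribed accuracy. In total there are at most $C(2m+1)(3m+1)+2$ layers, and $m$ does not depend on $\varepsilon$. ∎
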